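# The Value of Knowing the Number of Breakpoints in Advance: Online Linearization of First-Order Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order loss function of scenario data can be linearized by pooling scenarios and replacing each pool by its mean. Each pool contributes one breakpoint. When all data are available, a greedy algorithm finds the least number $n^*$ of interval pools that achieves error $\epsilon$ on a range of width $W$, so knowing $n^*$ beforehand is of no help.

We ask what this knowledge is worth when scenarios arrive one at a time and pooling cannot be undone. If $n^*$ is announced, the optimal worst-case overhead in the number of breakpoints is a factor $\Theta(\log\log(W/\epsilon))$. If it is not announced, the factor is $(\log(W/\epsilon))^{1/2+o(1)}$. Both statements concern deterministic algorithms. Thus the overhead is unbounded in either case, and advance knowledge of one number reduces it exponentially.

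## 1. Introduction

Expected sales, shortages and inventories can all be expressed through the first-order loss function
$$f_X(s)=\mathbb E[\min(s,X)].$$
To place this function in a mixed-integer linear program, Rossi et al. (2014) divide the range of $X$ into intervals and replace $X$ by its conditional mean on each. The resulting piecewise linear function bounds $f_X$ from above and has one breakpoint per interval.

Takazawa (2023) studied the trade-off between error and breakpoints in this method, and noted that it applies to the reduction of scenario data. That paper gives a greedy algorithm attaining the least number $n^*$ of intervals for an error $\epsilon$. It also proves the precomputable bound $n^*\le\sqrt{W/\epsilon}+1$, where $W$ is the width of the range. The bound guides the user, but the algorithm has no need of it.

The greedy algorithm reads the whole distribution from left to right. Scenario data, however, may arrive in any order and may have to be aggregated on arrival. Pools then overlap, and the errors of several pools can accumulate at the same point $s$. This raises two questions. How many more breakpoints are needed? Does it now help to know their number in advance?

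Write $R=W/\epsilon$. We obtain the following answers.

1. If a number $n\ge n^*$ is announced, then $O(n\log\log R)$ pools suffice, however long the stream is. This order is optimal for all $\log R\le n\le R^{1/4}$.
2. If nothing is announced, then $O(n^*\sqrt{\log R}\,(\log\log R)^{5/2})$ pools suffice. No algorithm can guarantee $o(n^*\sqrt{\log R})$.
3. If the aim is only to match the precomputable bound $\sqrt R$, a constant factor suffices. This part is elementary.

The related work falls into three groups.

The first is incremental clustering. Our model is that of Charikar et al. (2004), in which clusters may be merged but never split. For the sum of distances to cluster centers, Fotakis (2006) obtained constant factors both with and without a prescribed number of clusters. That objective is closely tied to ours offline (Lemma 3.2), yet our lower bounds show that neither constant factor carries over.

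The second is streaming approximation. Andoni et al. (2020, Theorem 2.12) approximate the one-dimensional hinge loss with $O(\sqrt{R\log R})$ words. Result 3 uses essentially their tree and removes the logarithm. Their bound does not adapt to $n^*$. Coresets for $k$-median do adapt to the data. The merge-and-reduce method (Har-Peled and Mazumdar, 2004) loses powers of the logarithm of the stream length. Cohen-Addad et al. (2023) reduce the loss to powers of an iterated logarithm by first thinning the stream through sampling. We also thin the stream, but by deterministic pooling, which preserves the mean and the one-sided bound.

The third is quantile summaries. Section 4.2 borrows the age bands of Greenwald and Khanna (2001), and Section 5.2 adapts the recursive adversary and the induction of Cormode and Veselý (2020). Their results do not apply directly, because the error of a pool is not an additive count and our benchmark depends on the data. We also use the weight-doubling technique of Littlestone (1988) and Brönnimann and Goodrich (1995). We know of no earlier bounds of the kind stated in Results 1 and 2.

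## 2. Research Setting and Outline

### 2.1. Scope and Setting

> **Input:**
> 1. An interval of width $W$ and a tolerance $\epsilon$, with $R=W/\epsilon\ge16$.
> 2. A finite stream of scenarios $(x_i,w_i)$. The positions $x_i$ lie in the interval. The weights $w_i>0$ sum to one and define the law of $X$.
> 3. In the *announced* case only, an integer $n\ge n^*$.
>
> **Task:** Maintain a partition of the scenarios seen so far into *pools*. Each arrival forms a new pool, after which any pools may be merged. Pools are never split.
>
> **Evaluation:**
> 1. The *error* $\max_s|f_{\tilde X}(s)-f_X(s)|$ must be at most $\epsilon$. Here $\tilde X$ replaces each final pool by its mean.
> 2. The *size*, which is the largest number of pools held after processing any arrival, should be small.

Three points need comment.

1. The benchmark $n^*$ is the least number of pools achieving error $\epsilon$ offline when pools are given by disjoint intervals. It is computed by Algorithm $B_{\rm exact}$ of Takazawa (2023).
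2. Size is measured throughout the stream. Otherwise an algorithm could postpone all merges to the end.
3. Algorithms are deterministic and may consult all past scenarios. The lower bounds hold despite this freedom. The upper bounds in Results 1 and 2 count breakpoints, not working memory.

### 2.2. Structure of the Paper

Section 3 describes the error of overlapping pools. Section 4 gives the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

### 2.3. Notation and Assumptions

Unless stated otherwise, the interval is $[0,1]$, so that $R=1/\epsilon$. Logarithms have base 2, and all implied constants are absolute. The first $t$ scenarios form the set $S_t$.

A set $C$ of scenarios has weight $w(C)$ and mean $\mu(C)$. Define
$$\delta_C(s)=w(C)\min(s,\mu(C))-\sum_{i\in C}w_i\min(s,x_i),\qquad \Delta(C)=\max_s\delta_C(s),$$
with $\delta_\emptyset=0$. The error of a family of pools is $\max_s\sum_C\delta_C(s)$. We use this expression also when the total weight is not one.

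The *cost* of $C$ with respect to a finite set $A$ of *centers* is
$$\operatorname{cost}_A(C)=\sum_{i\in C}w_i\operatorname{dist}(x_i,A).$$
We put $q_m(C)=\min_{|A|\le m}\operatorname{cost}_A(C)$, and write $q_m$ for its value on the whole stream. Ties for the nearest center are broken to the left.

## 3. Analysis of Approximation Error

**Lemma 3.1.**

(a) We have
$$\delta_C(s)=\min\Big\{\sum_{i\in C}w_i(s-x_i)^+,\ \sum_{i\in C}w_i(x_i-s)^+\Big\}.$$
The first sum is the minimum for $s\le\mu(C)$, and the second for $s\ge\mu(C)$.

(b) For disjoint sets, $\delta_{C\cup C'}\ge\delta_C+\delta_{C'}$. Equality holds at $s$ if both means lie on the same side of $s$.

(c) For every real $a$,
$$\Delta(C)=\tfrac12\sum_{i\in C}w_i|x_i-\mu(C)|\le\sum_{i\in C}w_i|x_i-a|.$$

(d) If $C$ is the disjoint union of sets $C_j$, and $\bar C$ consists of the scenarios $(\mu(C_j),w(C_j))$, then $\delta_C=\delta_{\bar C}+\sum_j\delta_{C_j}$.

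*Proof.* The definition gives the first sum in (a) for $s\le\mu(C)$ and the second for $s\ge\mu(C)$. Their difference is $w(C)(s-\mu(C))$, which proves (a). Both sums are additive in $C$, which gives (b).

The first sum is nondecreasing in $s$ and the second is nonincreasing. Hence $\Delta(C)$ is their common value at $\mu(C)$, and one of them is at least this large at $a$. This proves (c). Part (d) follows from the definition. ∎

In particular, the error never decreases over time. The function $\delta_C$ is $w(C)$-Lipschitz, and it vanishes unless $C$ has scenarios strictly on both sides of $s$. Thus an interval partition has error $\max_C\Delta(C)$.

The next lemma relates $n^*$ to median costs. Grouping points on a line by their accumulated cost is a device used by Har-Peled and Kushal (2007).

**Lemma 3.2.** If $n\ge n^*$, then $q_n\le2n\epsilon$. Conversely, $n^*\le m+2q_m/\epsilon$ for every $m$.

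*Proof.* For the first claim, use the means of an optimal partition as centers and apply Lemma 3.1(c).

For the second, take $m$ optimal centers. Sweep from left to right through the distinct positions assigned to one center. Start a new group whenever the next position would bring the cost of the current group above $\epsilon$. Each group has cost at most $\epsilon$ or has a single position, so it has $\Delta\le\epsilon$. Two consecutive groups cost more than $\epsilon$ together. A center with cost $c$ therefore produces at most $1+2c/\epsilon$ groups. ∎

**Lemma 3.3.** Let $a$ be the center of $A$ nearest to $\mu(C)$. Then
$$\sum_{i\in C}w_i|x_i-a|\le\operatorname{cost}_A(C)+2\sum_z\delta_C(z),$$
where $z$ ranges over the midpoints of consecutive centers.

*Proof.* Let $z^-<a<z^+$ be the adjacent midpoints, and omit the corresponding term below if one does not exist. The function $|x-a|-\operatorname{dist}(x,A)$ is 2-Lipschitz and vanishes on $[z^-,z^+]$. It is therefore at most $2(z^--x)^++2(x-z^+)^+$. Sum over $C$ and use Lemma 3.1(a), noting that $z^-\le\mu(C)\le z^+$. ∎

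## 4. Pooling Algorithms

Table 1 lists the guarantees. Each algorithm has error at most $\epsilon$.

| Information given | Size | Statement |
|---|---|---|
| $W,\epsilon$ | $4\lceil\sqrt{R/2}\,\rceil$ | Proposition 4.1 |
| $W,\epsilon$ and $n\ge n^*$ | $O(n\log\log R)$ | Theorem 4.8 |
| $W,\epsilon$ | $O(n^*\sqrt{\log R}\,(\log\log R)^{5/2})$ | Theorem 4.9 |

*Table 1: Upper bounds on the number of breakpoints.*

### 4.1. Matching the Precomputable Bound

**Proposition 4.1.** Error $\epsilon$ can be achieved with size $4k$, where $k=\lceil\sqrt{R/2}\,\rceil$.

*Proof.* Begin with $k$ equal cells, each with an empty pool. An arrival joins the pool of its cell if the weight stays at most $1/k$. Otherwise it remains a singleton, that pool is closed, and the cell is replaced by its two halves with empty pools. Each such event uses up weight greater than $1/k$ and adds at most three pools. The size is thus at most $4k$.

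A pool of weight $w$ in a cell of length $\ell$ has $\Delta\le w\ell/4$ (Takazawa, 2023, Theorem 3.6). A point lies in at most one cell of each length. The error is therefore at most $\sum_{j\ge0}2^{-j}/(4k^2)\le\epsilon$. ∎

### 4.2. Short Streams

We first allow the size to depend on the length of the stream.

**Proposition 4.2.** Let $m\le N$ and $\eta>0$ be given. On streams of at most $N$ scenarios with $q_m\le m\eta$, Algorithm 1 below has error at most $2\eta$ and size $O(m\log(2N/m))$.

The algorithm measures time by a *clock*. After the $t$-th arrival, it reads
$$\theta=\frac{q_m(S_t)}m+\frac{\eta t}N\in[0,2\eta].$$
The function $q_m$ is superadditive over disjoint sets. Consequently, for $0\le u\le\theta$, the set $Y$ of scenarios that arrived at readings in $[u,\theta]$ satisfies
$$|Y|\le1+\frac N\eta(\theta-u),\qquad q_{m+1}(Y)\le m(\theta-u).\tag{1}$$
The extra center is placed on the first scenario of $Y$.

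Put $\gamma=\eta m/N$. Call $u\in[0,\theta)$ a *marker* if, for some integer $j\ge0$, it is a multiple of $2^j\gamma$ and $\theta-u\le2^{j+1}\gamma$. The *band* $\beta(v)$ of $v\in[0,\theta]$ is the number of markers that are at least $v$.

**Lemma 4.3.**

(a) The function $\beta$ is nonincreasing and takes $O(\log(2N/m))$ values. Also $\beta(0)>\beta(v)$ for $v>0$.

(b) If $\beta(v)>\beta(v')$ now, the same held at every earlier reading that was at least $v'$.

(c) Let $u$ be the largest marker below $v$, with $u=0$ if $v=0$. Then $\theta-u\le\max\{2\gamma,4(\theta-v)\}$.

*Proof.* Each $j$ gives at most two markers, and those $j$ with $2^j\gamma\ge2\eta$ give only the marker 0. This proves (a). A current marker $u$ was a marker at all readings in $(u,\theta]$, which proves (b). For (c) with $v>0$, take the least $j\ge0$ with $2^j\gamma\ge\theta-v$. The largest multiple of $2^j\gamma$ below $v$ is within $2^{j+1}\gamma$ of $\theta$, so it is a marker. ∎

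The pools are kept in a list sorted by mean. Each pool carries two readings: its *stamp*, at which it was created, and its *origin*, which is no later. Its *rank* is the band of its stamp. Its *reach* is the band of its origin, so reach is at least rank. Two permanent empty pools with stamp 0 stand at $\pm\infty$.

A *segment* is a nonempty run of consecutive pools, excluding the permanent ones. We identify it with the union of its pools. Its *walls* are the two pools just outside it, and its *level* is the smaller of their ranks. It is *admissible* if each of its pools has reach at most its level.

> **Algorithm 1.** On each arrival:
> 1. Update the clock and insert a singleton with stamp and origin $\theta$.
> 2. Look for an admissible segment $\Sigma$ of at least two pools with $\Delta(\Sigma)\le\theta-\sigma$, where $\sigma$ is the later stamp of its walls.
> 3. If there is one, merge it and return to Step 2. The new pool has stamp $\theta$. Its origin is the minimum of $\sigma$ and the origins of the merged pools.

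**Lemma 4.4.** At every moment, for all $s$ and all $0\le u\le\theta$,
$$\sum_{C:\ \operatorname{origin}(C)\ge u}\delta_C(s)\le\theta-u.$$

*Proof.* We use induction over the operations. Inserting a singleton preserves the claim.

Consider the merge of $\Sigma$, with left wall $U$ and right wall $V$. If the new origin is below $u$, the sum only loses terms. Otherwise $u\le\sigma$, and all merged pools were counted before. By Lemma 3.1(b), the sum changes only for $\mu(U)\le s\le\mu(V)$.

For such $s$, compare with the moment just after the later wall was created, when the clock read $\sigma$. No merge since then has involved or crossed either wall. The counted pools at or to the left of $U$ contribute the sum of $w_i(x_i-s)^+$ over their scenarios. Those scenarios that arrived after that moment contribute zero. The others were already in counted pools at or to the left of $U$, because origins only decrease under merging.

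The same argument applies on the right of $V$. By induction, the pools outside $\Sigma$ contribute at most $\sigma-u$ in total. The new pool contributes at most $\theta-\sigma$. ∎

**Lemma 4.5.** After an arrival has been processed, a family of disjoint admissible segments of the same level, each with at least two pools, has at most $13m$ members.

*Proof.* Apply Lemma 4.3(c) to the wall stamp $\sigma$ of any member. The resulting $u$ depends only on the level. By admissibility, all pools in the family have origin at least $u$, so their scenarios belong to the set $Y$ in (1). Put $D=\theta-u$.

If $D\le2\gamma$, then $|Y|\le2m+1$ and we are done. Otherwise, since no member can be merged, each has $\Delta(\Sigma)>\theta-\sigma\ge D/4$.

Take $m+1$ centers for which $Y$ costs at most $mD$. With at most $m$ exceptions, all pool means within a member have the same nearest center. By Lemmas 3.1(c), 3.3 and 4.4, the remaining members satisfy
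$$\sum\Delta(\Sigma)\le mD+2mD.$$
There are therefore at most $12m$ of them. ∎

Call a segment *proper* if all its ranks are below its level. Its *top pools* are those of largest rank, and this rank is its *top rank*.

**Lemma 4.6.** A proper segment is admissible. At most one of its pools has reach greater than its top rank.

*Proof.* Let $Z$ be a pool whose reach exceeds its rank. It was created by a merge, say with walls $U$ and $V$, and its reach then equaled the level of the merged segment. By Lemma 4.3(b), ever since that merge,
$$\operatorname{rank}(Z)<\operatorname{reach}(Z)\le\min\{\operatorname{rank}(U),\operatorname{rank}(V)\}.$$
Every other pool between $U$ and $V$ was created after $Z$. A segment containing $U$ or $V$ but not $Z$ thus has a wall of rank at most $\operatorname{rank}(Z)$, and is not admissible. Hence $U$ and $V$ still exist.

Suppose that $Z$ lies in a proper segment $\Sigma$. The walls of $\Sigma$ were created before $Z$, so each of $U,V$ lies in $\Sigma$ or is a wall of it. If one lies in $\Sigma$, its rank is below the level. If both are walls, the smaller of their ranks is the level. In either case the reach of $Z$ is at most the level. This proves admissibility.

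If the reach of $Z$ exceeds the top rank, neither $U$ nor $V$ lies in $\Sigma$. Then $Z$ is the earliest-created pool of $\Sigma$, so it is unique. ∎

*Proof of Proposition 4.2.* The error bound is Lemma 4.4 with $u=0$.

The proper segments form a tree whose root is the whole list. Removing the $k$ top pools of a proper segment leaves its children, of which there are at most $k+1$. Call a proper segment *large* if it has at least two pools. The number of pools is at most $1+\sum(2k+1)$, summed over the large segments.

Let $B$ be the number of bands. Proper segments of the same level are disjoint. Lemmas 4.5 and 4.6 therefore allow at most $13mB$ large segments.

Within a large segment of top rank $\beta$, use every third top pool as a wall. This gives $\lfloor k/3\rfloor$ disjoint segments of level $\beta$, each with at least two pools. By Lemma 4.6, at most one is not admissible. Proper segments of the same top rank are also disjoint, so Lemma 4.5 gives
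$$\sum(\lfloor k/3\rfloor-1)\le13mB.$$
The number of pools is thus $O(mB)$. ∎

### 4.3. Announced Number of Breakpoints

We next thin an arbitrary stream to a short one, while holding only $O(m)$ pools.

**Proposition 4.7.** Let $m$, $\eta$ and an interval of width $W'\ge4\eta$ be given. On streams in this interval with total weight at most one and $q_m\le m\eta$, one can achieve error $50\eta$ with size $O(m\log\log(W'/\eta))$.

*Proof.* Scale to $W'=1$ and put $\Lambda=\lceil\log(1/\eta)\rceil$. Make all decisions using positions rounded to the grid $2^{-\Lambda}\mathbb Z$. By Lemma 3.1(a), rounding changes the error of any pooling by at most $\eta$. The rounded stream has $q_m\le2m\eta$.

Regard the grid as a path with $2^\Lambda$ edges, each with an initial *price* of 1. A *block* is a subpath, and its price is the sum over its edges.

> **Algorithm 2.** Repeat the following round.
> 1. Let $\Phi$ be the total price of all edges. Cut the path at fewer than $2m$ edges into blocks of price at most $\Phi/(2m)$. Give each block an empty pool.
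> 2. Add each arrival to the pool of its block if this keeps $\Delta\le\eta/\Lambda$.
> 3. Otherwise an *overflow* occurs. Release that pool and the arrival separately, and double the prices of the edges in the block. Cut it at one edge into two blocks, each with at most half its new price and an empty pool.
> 4. After $2m$ overflows, release all pools and end the round.
>
> Each nonempty released pool $C$ is passed to Algorithm 1 as the scenario $(\mu(C),w(C))$.

The cuts in Steps 1 and 3 are found by a sweep. A cut edge keeps its price but belongs to no block during the rest of the round.

An overflow raises the total price by at most $\Phi/(2m)$, so a round at most doubles it. During the first $r$ rounds, each edge is therefore doubled at most $\Lambda+r$ times.

Fix $m$ optimal centers for the rounded stream. Fewer than $m$ edges have endpoints with different nearest centers. In $r$ rounds, at most $m(\Lambda+r)$ overflows occur in blocks containing such an edge. At any other overflow, the released scenarios together cost more than $\eta/\Lambda$, by Lemma 3.1(c). This happens at most $2m\Lambda$ times. If $r$ rounds are completed, then
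$$2mr\le m(\Lambda+r)+2m\Lambda.$$
Hence $r\le3\Lambda$, and at most $4\Lambda$ rounds begin.

Algorithm 2 holds at most $4m$ pools and releases at most $8m$ per round. It thus releases at most $N=32m\Lambda$ in total.

Let $s$ lie inside an edge. At most $5\Lambda$ pools released at overflows have positive error at $s$. At most one other pool per round does so. The pools formed by Algorithm 2 therefore have error at most $9\eta$.

By Lemma 3.3, the released stream has $q_m\le2m\eta+18m\eta$. Apply Proposition 4.2 with $20\eta$ in place of $\eta$. By Lemma 3.1(d), the total error is at most $\eta+9\eta+40\eta$. The size is $4m+O(m\log(64\Lambda))$. ∎

**Theorem 4.8.** If $n\ge n^*$ is announced, error $\epsilon$ can be achieved with size $O(n\log\log R)$.

*Proof.* Take $m=100n$ and $\eta=\epsilon/50$ in Proposition 4.7. Lemma 3.2 gives $q_m\le2n\epsilon=m\eta$. ∎

### 4.4. Unannounced Number of Breakpoints

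If we guess $n^*$ by doubling, the errors of up to $O(\log R)$ guesses add up. We will allow a guess a larger error only where the data have concentrated on a much finer scale than before. This cannot happen often at the same point.

**Theorem 4.9.** Given only $W$ and $\epsilon$, error $\epsilon$ can be achieved with size
$$O\big(n^*\sqrt{\log R}\,(\log\log R)^{5/2}\big).$$

*Proof.* Put $\Lambda=\lceil\log R\rceil$, and let $\rho$ be a power of two to be chosen in Step 5.

*Step 1: Phases.* The offline optimum of $S_t$, at tolerance $\epsilon$, is nondecreasing in $t$ and is at most $2^\Lambda$. For $0\le k\le\Lambda$, *phase* $k$ consists of the arrivals after which it lies in $(2^{k-1},2^k]$.

Fix a nonempty phase and write $n=2^k$. For the analysis, let $A$ be an optimal set of $n$ centers for all scenarios up to the end of the phase. Their cost is at most $2n\epsilon$.

Call a dyadic interval $Q$ *heavy* at time $t$ if $w(S_t\cap Q)|Q|>\epsilon$. Heavy intervals remain heavy, have heavy parents, and have depth below $\Lambda$. A heavy interval either lies at distance less than $|Q|$ from a center or carries cost greater than $\epsilon$. At the end of the phase there are thus at most $3n+2n$ at each depth, and at most $5n\Lambda$ altogether.

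List the intervals in the order in which they become heavy, parents first. When the phase begins, bisect the first $n$ on the list, or all of them if there are fewer. This partitions $[0,1]$ into at most $n+1$ *base cells*.

Let $b_k(s)$ be the depth of the base cell containing $s$. Let $d_k(s)$ be the number of heavy intervals containing $s$ at the end of the phase. Then $0\le b_k\le d_k\le\Lambda$. Put $\kappa=\lceil\log(5\Lambda)\rceil$. The count above gives $b_{k'}\ge d_k$ whenever $k'\ge k+\kappa$. Summing within each residue class modulo $\kappa$ yields
$$\sum_k\big(d_k(s)-b_k(s)\big)\le\kappa\Lambda.\tag{2}$$

*Step 2: Classes and rooms.* Suppose that a scenario arrives at $x$, and that $b_k(x)+g$ heavy intervals contain $x$ just afterwards. Its *class* $I$ is the largest power of two not exceeding $\min\{g+1,\rho\}$. Its *room* is the dyadic interval containing $x$ that lies $\max\{I-2,0\}$ generations below its base cell.

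The rooms of one class are disjoint, and they are heavy when $I\ge2$. Every $s$ in a room of class $I$ therefore satisfies
$$I\le d_k(s)-b_k(s)+1.\tag{3}$$

Each class has at most $9n$ rooms. This is clear for $I=1$. For $I\ge2$, at most $2n$ rooms are at least their own length away from $A$. At most $3n$ are closer than that to a center in their own base cell. Each remaining room is at an end of its base cell, which gives at most $2(n+1)$ more.

*Step 3: The cost of a class.* We claim that the scenarios of class $I$ in this phase can be served by $35n\rho$ centers at cost at most $17n\epsilon I/\rho$. For $I=\rho$, the set $A$ suffices.

Let $I<\rho$ and $p=\rho/I$. In a base cell $J$, put $\ell=2^{-2I}|J|$. A dyadic subinterval of length $\ell$ was not heavy just after its last arrival of class $I$. It therefore contains weight at most $\epsilon/\ell$ of that class.

Let $A_J$ consist of $A\cap J$ and the endpoints of $J$, so that $\sum_J|A_J|\le5n$. On both sides of each $a\in A_J$, divide each of the distance ranges
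$$[0,\ell],\ [\ell,2\ell],\ [2\ell,4\ell],\ \dots,\ [|J|/2,|J|]$$
into $p$ equal parts. Use the division points as centers. There are at most $2(2I+1)p+1\le7\rho$ for each $a$.

A scenario at distance $y\ge\ell$ from $A_J$ is within $y/p$ of a new center, and $y$ is at most its distance from $A$. The scenarios of $J$ closer than $\ell$ to a given $a$ have weight at most $3\epsilon/\ell$, and each is within $\ell/p$ of a new center. The total cost is at most $(2n\epsilon+15n\epsilon)/p$, as claimed.

*Step 4: Pooling a class.* Each class of each phase is pooled separately. To confine its error to its rooms, we make decisions as if the rooms were far apart. Number them $0,1,\dots$ in order of first use, and translate room $j$ by $jH$, where $H=1+900nI$.

Translate the centers of Step 3 that lie in rooms along with them, and add the endpoints of all rooms. This shows that the translated stream satisfies $q_m\le m\eta$ for
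$$m=53n\rho,\qquad \eta=I\epsilon/\rho^2.$$
Apply Proposition 4.7 to it with $W'=9nH$, and make the same merges in the original stream.

Cut the line at the points $jH+(H+1)/2$ between consecutive translated rooms. The *home* of a pool is the room in the piece containing its translated mean. Call a scenario *stray* if it is not in the home of its pool.

By Lemma 3.1(a), a stray scenario of weight $w$ contributes at least $w(H-1)/2$ to the translated error at one of these cuts. The total stray weight is consequently at most
$$9n\cdot50\eta\cdot\frac2{H-1}=\frac\epsilon{\rho^2}.$$
In the original positions, the stray scenarios add at most this amount to the error, again by Lemma 3.1(a). Without them, each pool lies in one room. Its error then vanishes outside that room and is unchanged by translation. By Lemma 3.1(b), the error of the class at $s$ is thus at most
$$\frac\epsilon{\rho^2}\Big(1+50I\cdot\mathbf 1\{s\text{ lies in a room of class }I\}\Big).$$

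*Step 5: Summation.* The classes are powers of two. By (2) and (3), the total error is at most
$$\frac\epsilon{\rho^2}\Big(100\kappa\Lambda+(\Lambda+1)(101+\log\rho)\Big).$$
This is at most $\epsilon$ for a suitable $\rho=O(\sqrt{\Lambda\log\Lambda})$.

For this choice, $W'/\eta=R^{O(1)}$, so a class uses $O(2^k\rho\log\Lambda)$ pools. There are $O(\log\Lambda)$ classes per phase, and the numbers $2^k$ over nonempty phases sum to at most $4n^*$. ∎

## 5. Lower Bounds of the Breakpoints

Table 2 compares the lower bounds of this section with the results of Section 4.

| | Announced, $\log R\le n\le R^{1/4}$ | Unannounced |
|---|---|---|
| Lower bound | $\log\log R$ | $\sqrt{\log R}$ |
| Upper bound | $\log\log R$ | $\sqrt{\log R}\,(\log\log R)^{5/2}$ |

*Table 2: Worst-case size divided by $n$ or by $n^*$, respectively, up to constants.*

For a set $S$ of scenarios, write
$$E_S=\sum_C\delta_{C\cap S},$$
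where the sum is over the current pools. By Lemma 3.1(b), this function is nondecreasing in time and superadditive over disjoint sets $S$.

### 5.1. Unannounced Case

**Theorem 5.1.** Suppose that an algorithm is given only $W$ and $\epsilon$, and always has error at most $\epsilon$ and size at most $\rho n^*$. Then $\rho\ge\sqrt{K/128}$, where $K=\lfloor\frac12\log R\rfloor$.

*Proof.* Let $G\ge\rho2^{K+1}$ be a power of two. For $k=0,\dots,K-1$, send a batch $Y_k$ of total weight $4^k\epsilon$, spread equally over the points $0,1/G,\dots,(G-1)/G$. The batches have total weight below one. Finish by placing the remaining weight at 1.

The stream could instead have been finished in this way just after batch $k$. In that case, $2^k$ equal intervals and the singleton $\{1\}$ would achieve error $\epsilon$. The algorithm therefore holds at most $M=\rho2^{k+1}$ pools after batch $k$.

Integrating Lemma 3.1(a) gives
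$$\int_0^1\delta_C(s)\,ds=\tfrac12\sum_{i\in C}w_i(x_i-\mu(C))^2.$$
For $j$ distinct grid points, the sum of squared deviations from their mean is at least $(j^3-j)/(12G^2)$. By convexity, just after batch $k$,
$$\int_0^1E_{Y_k}(s)\,ds\ge\frac{4^k\epsilon}{24}\Big(\frac1{M^2}-\frac1{G^2}\Big)\ge\frac\epsilon{128\rho^2}.$$
These contributions persist and add. Hence $K\epsilon/(128\rho^2)\le\epsilon$. ∎

### 5.2. Announced Case

An announcement defeats the preceding argument, since the algorithm can use its full budget from the start. We now repeatedly send much heavier scenarios to the point where the algorithm has made its largest error.

**Theorem 5.2.** Let $1\le n\le R^{1/4}$. Every algorithm that achieves error $\epsilon$ on all streams with $n^*\le n$ has size
$$\Omega\big(n\min\{\log(2n),\log\log R\}\big)$$
on one of these streams.

We describe the construction before normalizing it. Let $k\ge6$, $T=2^k$ and $b=T^3$, and take the tolerance to be $b$. For $1\le i\le T$, put $\ell_i=4^{-2bi}$. The *$i$-th comb with base $s$* consists of the scenarios
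$$(x,w)=\big(s+4^{-r}\ell_i,\ 2\cdot4^r/\ell_i\big),\qquad r=1,\dots,b.$$
Each has cost 2 with respect to its base.

> **Attack$(j,s)$.** If $j=0$, send the next unused comb with base $s$. Otherwise:
> 1. Run Attack$(j-1,s)$, and let $S'$ be the scenarios it sends.
> 2. Choose a maximizer $s'$ of $E_{S'}$ in the convex hull of $S'$.
> 3. Run Attack$(j-1,s')$, and let $S''$ be the scenarios it sends.

**Lemma 5.3.** Suppose that the error stays at most $b$ during Attack$(k,s)$. Then, just after one of its arrivals is processed, its scenarios occupy at least $kT/32$ pools. This remains true if other scenarios are interleaved with the attack.

*Proof.* We begin with two geometric facts.

First, within one comb, the intervals $\{a:w|x-a|<1\}$ are disjoint. There are $T$ combs, so every set $Y$ of attack scenarios satisfies
$$|Y|\le T+\sum_{i\in Y}w_i|x_i-a|\qquad\text{for all }a.\tag{4}$$

Second, consider a call with base $s'$ that starts with comb $i$. Each later base in that call lies in the hull of its earlier scenarios. The call therefore stays within $[s',s'+\ell_i]$. The combs before $i$ have total weight at most $4^{1-b}/\ell_i$. Apply this to Step 3 of a call, with $h=4^{b-1}\ell_i$. We obtain
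$$S''\subset[s',s'+h],\qquad h\,w(S')\le1,\qquad hw>b\ \text{ for every }(x,w)\in S''.\tag{5}$$

For a call that sends the set $S$, let $g$ be the maximum of $E_S$ just after its last arrival is processed. Let $M(S)$ be the largest number of pools meeting $S$ just after one of its arrivals is processed.

By (4) and Lemma 3.1(c), no pool contains more than $T+2g$ scenarios of $S$ during the call. If $g\le T$ for some call, then $M(S)\ge b/(3T)\ge kT/32$, and we are done. Assume from now on that $g>T$ for every call. Each pool then contains at most $4(g-1)$ scenarios of $S$. Put
$$\alpha=\frac{|S|}{g-1},\qquad\text{so that}\qquad M(S)\ge\alpha/4.$$

Consider a call with $j\ge1$, and use primes for the quantities of its two subcalls. By (5) and the Lipschitz bound, $E_{S'}\ge g'-1$ throughout $[s',s'+h]$. This interval contains a maximizer of $E_{S''}$. Thus $g\ge g'+g''-1$, which is equivalent to
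$$\frac1{\alpha'}+\frac1{\alpha''}\le\frac2\alpha.\tag{6}$$

At a moment attaining $M(S'')$, let $Y\subset S'$ consist of the scenarios sharing a pool with a scenario of $S''$. Apply Lemma 3.1(a) to these pools, restricted to $S$, at $s'+2h$ and at $s'-h$. By (5), the sum on the side containing $S''$ exceeds $b\ge g$. The minimum is therefore the other sum, and
$$\sum_{i\in Y}w_i(x_i-s'-2h)^+\le g,\qquad \sum_{i\in Y}w_i(s'-h-x_i)^+\le g.$$
It follows that $\sum_{i\in Y}w_i|x_i-s'|\le2g+2$. By (4), we have $|Y|\le T+2g+2\le8(g-1)$.

The rest of $S'$ occupies at least
$$\frac{|S|/2-8(g-1)}{4(g-1)}=\frac\alpha8-2$$
pools, none of which meets $S''$. Hence
$$M(S)\ge\max\{M(S'),\ M(S'')+\alpha/8-2\}.\tag{7}$$

We now show by induction on $j$ that
$$M(S)\ge\frac{(j+1)\alpha}{16}-2j.$$
The case $j=0$ was proved above. If $j\alpha'\ge(j+1)\alpha$, the first term in (7) suffices. Otherwise, (6) gives $\alpha''>\frac{j+1}{j+2}\alpha$, so $j\alpha''\ge(j-1)\alpha$. The second term in (7) then gives
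$$M(S)\ge\frac{(j-1)\alpha}{16}-2(j-1)+\frac\alpha8-2,$$
as required.

For the whole attack, $|S|=bT$ and $g\le b$, so $\alpha\ge T$. Since $T\ge64$, we conclude that $M(S)\ge kT/16-2k\ge kT/32$. ∎

*Proof of Theorem 5.2.* Choose the largest $k\ge6$ such that $T=2^k$ satisfies
$$6T\le n,\qquad 12T^4\le\log R.$$
If none exists, the claim is only $\Omega(n)$. In that case use $n$ equally likely points at spacing $1/n$. Pooling any two gives error at least $1/(2n^2)>\epsilon$, so $n$ pools are needed.

Otherwise $k=\Theta(\min\{\log(2n),\log\log R\})$. Put $P=\lfloor n/(6T)\rfloor$, and run $P$ copies of the attack with bases $0,1,\dots,P-1$. Always send the next scenario of a copy that currently occupies the fewest pools. Stop when one copy is complete.

Each copy has weight at most $4^{3bT}=2^{6T^4}\le\sqrt R$. Divide all positions by $P$ and multiply all weights by $P\epsilon/b$. This turns the tolerance $b$ into $\epsilon$, and makes the total weight at most $P^2\sqrt R\,\epsilon/b<1$. Append one scenario carrying the remaining weight.

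Use that scenario and the bases of all combs as centers. There are at most $PT+1$ of them, and the cost is at most $2PT\epsilon$. Lemma 3.2 gives $n^*\le5PT+1\le n$. The algorithm must therefore respect the tolerance throughout.

No pool can meet two copies. Indeed, before normalization, their scenarios are more than $1/2$ apart and have weights at least $8\cdot4^{2b}$, so such a pool would have error greater than $b$.

Apply Lemma 5.3 to the completed copy. Just before the arrival it provides, that copy occupied at least $kT/32-1$ pools. By the order of sending, so did every other copy. The size is thus at least
$$P\,(kT/32-1)=\Omega(nk).\qquad∎$$

## 6. Conclusions

Offline, advance knowledge of the number of breakpoints is only a guide for the modeler. Online, it changes what can be achieved. It lowers the worst-case overhead from $(\log(W/\epsilon))^{1/2+o(1)}$ to $\Theta(\log\log(W/\epsilon))$, although it cannot make the overhead constant.

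Our bounds in the unannounced case differ by a factor $(\log\log R)^{5/2}$. We have also not determined the exact dependence on $n$ outside the range of Table 2, the effect of randomization, or whether the working memory can be made as small as the number of pools. The results are asymptotic, and the constants have not been optimized for practical use.

## References

Andoni, A., Burns, C., Li, Y., Mahabadi, S., Woodruff, D.P., 2020. Streaming complexity of SVMs. APPROX/RANDOM 2020. arXiv:2007.03633.

Brönnimann, H., Goodrich, M.T., 1995. Almost optimal set covers in finite VC-dimension. Discrete & Computational Geometry 14, 463–479.

Charikar, M., Chekuri, C., Feder, T., Motwani, R., 2004. Incremental clustering and dynamic information retrieval. SIAM Journal on Computing 33, 1417–1440.

Cohen-Addad, V., Woodruff, D.P., Zhou, S., 2023. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. FOCS 2023.

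Cormode, G., Veselý, P., 2020. A tight lower bound for comparison-based quantile summaries. PODS 2020, 81–93.

Fotakis, D., 2006. Incremental algorithms for facility location and $k$-median. Theoretical Computer Science 361, 275–313.

Greenwald, M., Khanna, S., 2001. Space-efficient online computation of quantile summaries. SIGMOD 2001, 58–66.

Har-Peled, S., Kushal, A., 2007. Smaller coresets for $k$-median and $k$-means clustering. Discrete & Computational Geometry 37, 3–19.

Har-Peled, S., Mazumdar, S., 2004. On coresets for $k$-means and $k$-median clustering. STOC 2004, 291–300.

Littlestone, N., 1988. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 285–318.

Rossi, R., Tarim, S.A., Prestwich, S., Hnich, B., 2014. Piecewise linear lower and upper bounds for the standard normal first order loss function. Applied Mathematics and Computation 231, 489–502.

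Takazawa, Y., 2023. Precomputable trade-off between error and breakpoints in piecewise linearization for first-order loss functions. arXiv:2309.10666.
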